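# Differentially Private Second Order Stationary Points in Minimax Optimization: Curvature as Small as the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for differentially private (DP) second-order stationary points bound the gradient norm by $\alpha$ and the negative curvature by $O(\sqrt\alpha)$. We remove the square root for nonconvex–strongly-concave minimax problems, with polynomial-time algorithms. For the population loss, the gradient norm and the negative curvature of the value function are both

$$\tilde O\Big(\frac1{\sqrt n}+\Big(\frac{d}{n\varepsilon}\Big)^{2/3}+\Big(\frac{d^3}{n^2\varepsilon}\Big)^{2/5}\Big).$$

When $n\ge(d/\varepsilon)^4$, this is $\tilde O(n^{-1/2})$ with no polynomial factor in $d$, which is optimal for each quantity even without privacy. The bounds of Xu et al. (2026) in this regime are $n^{-1/3}$ and $n^{-1/6}$. For the empirical loss, both quantities are $\tilde O(((d_1+\sqrt{d_2})/(n\varepsilon))^{2/3})$, where $d_1$ and $d_2$ are the outer and inner dimensions. The main new tool is a private mechanism for adaptive matrix-valued queries whose sampling error in operator norm is $\tilde O(n^{-1/2})$.

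## 1 Introduction

Adversarial training and distributionally robust learning minimize a value function $\Phi(x)=\max_y f(x,y)$ that is usually nonconvex. A small gradient of $\Phi$ does not exclude a saddle point, so one asks for a second-order stationary point (SOSP), at which the Hessian is also nearly positive semidefinite. When $f$ is built from personal records, the search should satisfy differential privacy (Dwork et al., 2006).

Xu, Tao, Ding, Fan and Wang (2026) initiated the study of private SOSP for nonconvex–strongly-concave problems. Their rates agree with those for private minimization (Ganesh et al., 2023; Liu and Talwar, 2024). All of these results set the curvature tolerance to the square root of the gradient tolerance. Since the population gradient cannot be driven below $n^{-1/2}$, such a guarantee can never exclude negative eigenvalues of size $n^{-1/4}$. Yet $n$ samples determine the Hessian at a fixed point to accuracy about $n^{-1/2}$. We show that a private optimizer can reach this accuracy.

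**Table 1.** Polynomial-time guarantees, up to logarithms and regularity constants. Here $d=d_1+d_2$, $\bar\epsilon=\sqrt d/(n\varepsilon)$ and $\bar\epsilon_1=\sqrt{d_1}/(n\varepsilon)$.

| Method | Problem | Objective | Gradient | Negative curvature |
|---|---|---|---|---|
| Ganesh et al. (2023) | Min | Empirical | $\bar\epsilon^{2/3}$ | $\bar\epsilon^{1/3}$ |
| Xu et al. (2026) | Minimax | Empirical | $\bar\epsilon^{2/3}$ | $\bar\epsilon^{1/3}$ |
| Theorem 1(a) | Minimax | Empirical | $(\frac{d_1+\sqrt{d_2}}{n\varepsilon})^{2/3}$ | $(\frac{d_1+\sqrt{d_2}}{n\varepsilon})^{2/3}$ |
| Theorem 1(b) | Minimax | Empirical | $\bar\epsilon_1^{2/3}$ | $\min\{\sqrt{d_1+d_2/d_1}\,\bar\epsilon_1^{2/3},\ \bar\epsilon_1^{2/5}\}$ |
| Liu and Talwar (2024) | Min | Population | $n^{-1/3}+\bar\epsilon^{1/2}$ | $n^{-1/6}+\bar\epsilon^{1/4}$ |
| Xu et al. (2026) | Minimax | Population | $n^{-1/3}+\bar\epsilon^{1/2}$ | $n^{-1/6}+\bar\epsilon^{1/4}$ |
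| Theorem 2(a), $n\ge(d/\varepsilon)^4$ | Minimax | Population | $n^{-1/2}$ | $n^{-1/2}$ |
| Lower bound (Proposition 1) | Minimax | Population | $n^{-1/2}$ | $n^{-1/2}$ |

We build on two recent works. Chen et al. (2026) track gradients and Hessians with trees along randomly signed curvature steps, without privacy. Gribelyuk et al. (2026) answer adaptive scalar queries with optimal sampling error through a hierarchy of sample blocks.

Our contributions are the following.

1. **Optimal population curvature.** Both tolerances are $\tilde O(n^{-1/2})$ once $n\ge(d/\varepsilon)^4$, and we prove a matching lower bound.
2. **Exponent $2/3$ for empirical curvature.** This doubles the exponent of $1/(n\varepsilon)$ in Theorem 1 of Xu et al. A second parameter choice improves that theorem in every dimension and removes its polynomial dependence on $d_2$.
3. **Adaptive matrix queries.** We extend the block hierarchy from scalars to the operator norm, losing only logarithms in the sampling term.

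## 2 Preliminaries

### 2.1 Differential Privacy

Two datasets are neighbors if one is obtained from the other by replacing a record.

**Definition 1.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. It is $\zeta$-zCDP if, for all neighbors and all $k>1$, the Rényi divergence of order $k$ between the output laws is at most $k\zeta$.

We use three facts from Bun and Steinke (2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $b$ is $b^2/(2\sigma^2)$-zCDP.
- The zCDP parameters add under adaptive composition.
- For $\varepsilon\le1$ and $\zeta=\varepsilon^2/(9\log(e/\delta))$, $\zeta$-zCDP implies $(\varepsilon,\delta)$-DP.

We fix this $\zeta$. The space $\mathrm{Sym}_p$ of symmetric $p\times p$ matrices carries the Frobenius inner product. The operator and nuclear norms are $\|\cdot\|$ and $\|\cdot\|_*$.

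### 2.2 Second Order Stationary Points for Minimax Optimization

Let $\mathcal Y\subseteq\mathbb R^{d_2}$ be closed and convex, and write $w=(x,y)\in\mathbb R^{d_1}\times\mathcal Y$. For a distribution $P$ on records, put

$$f_P(w)=\mathbb E_{\xi\sim P}F(w;\xi),\qquad y_P(x)=\arg\max_{y\in\mathcal Y}f_P(x,y),\qquad\Phi_P(x)=f_P(x,y_P(x)).$$

We identify a dataset $S$ with its empirical distribution and denote the population by $\mathcal D$. The target $\Phi$ is either $\Phi_S$ or $\Phi_{\mathcal D}$.

**Definition 2.** A point $x$ is an $(\alpha,\gamma)$-SOSP of $\Phi$ if $\|\nabla\Phi(x)\|\le\alpha$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-\gamma$.

**Assumption 1.** For every $\xi$, we have $\|\nabla F\|\le M$, $\|\nabla^2F\|\le L$ and $\nabla^2_{yy}F\preceq-\mu I$, and $\nabla^2F$ is $\rho$-Lipschitz.

**Assumption 2.** The identity $\nabla_yf_P(x,y_P(x))=0$ holds for all $x$, for $P=\mathcal D$ and for every dataset $P=S$.

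**Assumption 3.** A public point $x_0$ satisfies $\Phi(x_0)-\inf\Phi\le\Delta$.

This is the setting of Xu et al., who use the identity in Assumption 2 throughout. We state it for every dataset because privacy is a worst-case property. Let $\kappa=L/\mu$, and define the Schur complement $\mathcal S(A)=A_{xx}-A_{xy}A_{yy}^{-1}A_{yx}$. With $A=\nabla^2f_P(x,y_P(x))$, implicit differentiation gives

$$Dy_P=-A_{yy}^{-1}A_{yx},\qquad\nabla\Phi_P=\nabla_xf_P(x,y_P(x)),\qquad\nabla^2\Phi_P=\mathcal S(A).\tag{1}$$

Thus $y_P$ is $\kappa$-Lipschitz. The gradient and Hessian of $\Phi_P$ have Lipschitz constants $L_\Phi,\rho_\Phi$ that depend only on $L,\mu,\rho$.

Constants $C$ depend only on $M,L,\mu,\rho,\Delta$. The notation $\tilde O$ hides such constants and powers of logarithms. A condition $n\ge\tilde\Omega(\cdot)$ requires a sufficiently large factor of this kind. Running time counts arithmetic operations, eigendecompositions, projections onto $\mathcal Y$, and per-sample gradient and Hessian evaluations.

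## 3 Challenges

Curvature tolerance $\gamma$ may require $\gamma^{-3}$ escape steps of length $\gamma$. If each step makes a fresh private Hessian query of accuracy $\gamma$, composition calls for $n\varepsilon\gtrsim\gamma^{-5/2}$. To do better we must reuse Hessian information between steps.

The minimax structure obstructs this reuse. One record moves $y_S(x)$ by $O(1/n)$, and $\nabla^2F$ is only Lipschitz. The sensitivity of $\nabla^2\Phi_S(x)-\nabla^2\Phi_S(x')$ therefore need not be $O(\|x-x'\|/n)$, which is what variance reduction requires.

For the population loss, fresh batches are too expensive: there are about $1/\alpha$ refreshes, each using $1/\alpha^2$ samples. Reusing samples makes the iterates depend on them. Uniform convergence controls that dependence at the price of a factor $\sqrt{d_1}$. Applying a scalar mechanism to each Hessian entry also loses a power of the dimension, because adaptive entrywise errors can align.

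## 4 Main Theory

Fix $0<\alpha\le\gamma\le\sqrt\alpha\le1$ and a failure probability $\beta$. For a small constant $c$ and a large constant $C_0$, set

$$\ell=C_0\log\frac{2nd}{\alpha\beta\varepsilon\delta},\qquad r=c\gamma,\qquad\eta=r^2,$$

$$N=1+\Big\lfloor\frac{64(\Delta+32\ell)}{\eta\alpha}\Big\rfloor,\qquad N_c=1+\Big\lfloor\frac{64(\Delta+32\ell)}{\eta\gamma}\Big\rfloor.$$

Constants written $C$ never depend on $c$ or $C_0$. To *abort* means to stop and output $x_0$.

**Algorithm 1 (Signed descent).** For $t=0,1,\dots$:

1. Obtain a gradient estimate $g_t$.
2. If $\|g_t\|>\alpha/2$, set $x_{t+1}=x_t-\eta g_t/\|g_t\|$.
3. Otherwise run a curvature test. If it returns $\bot$, output $x_t$. If it returns a unit vector $v_t$, draw a fresh uniform sign $\vartheta_t$ and set $x_{t+1}=x_t+r\vartheta_tv_t$.

Abort before exceeding $N$ iterations or $N_c$ tests.

Given a Hessian estimate $H_t$, the *matrix test* returns a bottom eigenvector if $\lambda_{\min}(H_t)\le-\gamma/2$, and returns $\bot$ otherwise. The estimates come from a tree. Let $\tau$ be the power of two in $(1/(2\eta),1/\eta]$, and define

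$$t^-=t-\gcd(t,\tau),\qquad b_t=\sqrt{\ell\eta\gcd(t,\tau)}.$$

**Algorithm 2 (Tracking a map $\theta$ along $z_t=x_t$ or $z_t=(x_t,y_t)$).**

1. If $\tau\mid t$, let $\hat\theta_t$ be a private estimate of $\theta(z_t)$.
2. Otherwise, abort if $\|x_t-x_{t^-}\|>3b_t$, or if $z_t$ includes $y_t$ and $\|y_t-y_{t^-}\|>7\kappa^2b_t$. Then let $\hat\theta_t$ be $\hat\theta_{t^-}$ plus a private estimate of $\theta(z_t)-\theta(z_{t^-})$.

Each $\hat\theta_t$ is a sum of at most $1+\log_2\tau$ estimates.

### 4.1 Key Idea and Proof Strategy

**(i) Let the escape steps cancel.** Because the signs are random, $k\le\tau$ iterations move the iterate by about $\sqrt{k\eta}$. The squared sensitivities in one level of the tree then sum to $\tilde O(1/(\alpha n^2))$, however many escape steps are taken.

**(ii) Fix the inner variable before differencing Hessians.** We take Schur complements at a privately released $y_t$. This restores sensitivity proportional to the displacement.

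**(iii) Charge each correction to the progress it makes.** In the population case, one sample block predicts the discrepancies between the others. We correct a wrong prediction by describing its worst eigendirection at increasing resolution, and stop at the first useful refinement. A description that leaks about $2^k$ nats improves the predictor in proportion to $2^k$. The leakage therefore decays geometrically along the blocks, and the last block is nearly independent of the iterates.

Call iteration $t$ *valid* if $\|g_t-\nabla\Phi(x_t)\|\le\alpha/8$, any returned $v_t$ satisfies $v_t^\top\nabla^2\Phi(x_t)v_t\le-\gamma/8$, and $\bot$ is returned only when $\lambda_{\min}(\nabla^2\Phi(x_t))\ge-\gamma$.

**Lemma 1.** We have $\sum_{t<N}b_t^2=\tilde O(1/\alpha)$. With probability at least $1-\beta/4$, both of the following hold.

- (i) $\|x_t-x_{t^-}\|\le3b_t$ at every iteration reached with $\tau\nmid t$.
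- (ii) If all executed iterations are valid and no estimator aborts, Algorithm 1 outputs an $(\alpha,\gamma)$-SOSP.

### 4.2 SOSP with Empirical Loss

Let $s=d_1$ in general. If every difference $\nabla^2F(w;\xi)-\nabla^2F(w;\xi')$ has rank at most $s_0\ge1$, we may instead take $s=\min\{s_0,d_1\}$. Put

$$D=\sqrt{sd_1+d_2}\le d_1+\sqrt{d_2}.$$

**Lemma 2.** (i) Let each of $P,P'$ be a dataset or the population. Define

$$e(x)=\|\nabla f_P(w)-\nabla f_{P'}(w)\|+\|\nabla^2f_P(w)-\nabla^2f_{P'}(w)\|,\qquad w=(x,y_P(x)).$$

At $x$, each of $y_P$, $Dy_P$, $\nabla\Phi_P$ and $\nabla^2\Phi_P$ is within $Ce(x)$ of its counterpart for $P'$.

(ii) For neighbors $S,S'$, let $\Psi(w)=\mathcal S(\nabla^2f_S(w))-\mathcal S(\nabla^2f_{S'}(w))$. In Frobenius norm, $\Psi$ is bounded by $C\sqrt s/n$ and is $C\sqrt s/n$-Lipschitz.

**Theorem 1.** Under Assumptions 1–3, suppose that

$$n\varepsilon\ge\tilde\Omega\Big(\frac{\sqrt{d_1}}{\alpha^{3/2}}+\min\Big\{\frac{D}{\gamma\sqrt\alpha},\ \frac{\sqrt{d_1}}{\gamma^{5/2}}\Big\}\Big).\tag{2}$$

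Then Algorithm 1 has a polynomial-time $(\varepsilon,\delta)$-DP implementation that outputs an $(\alpha,\gamma)$-SOSP of $\Phi_S$ with probability at least $1-\beta$. In particular, one can take

- (a) $\alpha=\gamma=\tilde O\big((D/(n\varepsilon))^{2/3}\big)$, or
- (b) $\alpha=\tilde O\big((\sqrt{d_1}/(n\varepsilon))^{2/3}\big)$ and $\gamma=\min\{D\alpha/\sqrt{d_1},\ \alpha^{3/5}\}$.

**Remark 1.** Choice (b) improves Theorem 1 of Xu et al. in every dimension. The first branch of the minimum in (2) gives the new exponent. The second combines standard tools, and we include it to cover large dimensions. If each record enters the loss through $O(1)$ linear forms of $w$, then $s=O(1)$. In that case both tolerances are $\tilde O((\sqrt d/(n\varepsilon))^{2/3})$ for all $d$.

### 4.3 SOSP with Population Loss

Now $S$ consists of $n$ independent draws from $\mathcal D$. The following lemma is the main technical result.

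**Lemma 3.** Fix $\bar b_1,\dots,\bar b_N\le1$ and $B\ge\max\{1,\sum_t\bar b_t^2\}$. An analyst with no other access to $S$ adaptively submits up to $N$ queries $q_t$, each mapping records to $\mathrm{Sym}_p$, with $\sup_\xi\|q_t(\xi)\|\le\bar b_t$. For $\zeta\le1$, there is a polynomial-time $\zeta$-zCDP mechanism whose answers satisfy, with probability at least $1-\beta$,

$$\max_t\|\hat q_t-\mathbb E_{\mathcal D}q_t\|\le\tilde O\Big(\frac1{\sqrt n}+\frac{p\sqrt B}{n\sqrt\zeta}+\frac{p^{3/2}B^{1/4}}{n\zeta^{1/4}}\Big).$$

**Theorem 2.** Under Assumptions 1–3, Algorithm 1 has polynomial-time $(\varepsilon,\delta)$-DP implementations with the following guarantees, each holding with probability at least $1-\beta$.

(a) The output is an $(\alpha,\alpha)$-SOSP of $\Phi_{\mathcal D}$, where

$$\alpha=\tilde O\Big(\frac1{\sqrt n}+\Big(\frac d{n\varepsilon}\Big)^{2/3}+\Big(\frac{d^3}{n^2\varepsilon}\Big)^{2/5}\Big).$$

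In particular, $\alpha=\tilde O(n^{-1/2})$ when $n\ge(d/\varepsilon)^4$.

(b) If (2) holds and $n\ge\tilde\Omega(d_1/\alpha^2)$, the output is an $(\alpha,\gamma)$-SOSP of $\Phi_{\mathcal D}$.

**Proposition 1.** There are a constant $c_0>0$ and a loss satisfying Assumptions 1–3 with absolute constants such that the following holds for every $n$ and every algorithm, private or not. For some $\mathcal D$, the output has $\lambda_{\min}(\nabla^2\Phi_{\mathcal D})\le-c_0/\sqrt n$ with probability at least $1/3$. The same statement holds for the event $\|\nabla\Phi_{\mathcal D}\|\ge c_0/\sqrt n$.

**Remark 2.** Theorem 2(a) is thus optimal up to logarithms for $n\ge(d/\varepsilon)^4$. For constant $\varepsilon$, it improves both tolerances in Theorem 2 of Xu et al. when $d\ll n^{7/18}$. For larger $d$, their gradient bound is smaller than that of part (a). Their method also uses only gradients, whereas ours evaluates Hessians.

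## 5 Conclusion

Private minimax optimization can certify curvature to the same accuracy as the gradient. With polynomially many samples in $d/\varepsilon$, that accuracy is the statistical limit $n^{-1/2}$, up to logarithms. We do not prove that the privacy terms are optimal. The last term in Theorem 2(a) comes from releasing a covariance operator, and we do not know whether it is needed.

## Impact Statement

This work is theoretical and reports no experiments. The algorithms have not been optimized for practical use, and the privacy analysis assumes exact Gaussian sampling.

## References

- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
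- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
- Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
- F. Curtis, D. Robinson. Exploiting negative curvature in deterministic and stochastic optimization. arXiv:1703.00412, 2017.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- A. Ganesh, D. Liu, S. Oh, A. Thakurta. Private (stochastic) non-convex optimization revisited: second-order stationary points and excess risks. arXiv:2302.09699, 2023.
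- E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699, 2026.
- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. *NeurIPS*, 2014.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- D. Liu, K. Talwar. Adaptive batch size for privately finding second-order stationary points. arXiv:2410.07502, 2024.
- A. Lowy, D. Liu. Differentially private bilevel optimization: efficient algorithms with near-optimal rates. *NeurIPS*, 2025.
- A. Lowy, J. Ullman, S. Wright. How to make the gradients small privately. arXiv:2402.11173, 2024.
- A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: the sparse and approximate cases. *STOC*, 2013.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
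- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- D. Xu, Y. Tao, M. Ding, C. Fan, D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.

## A Related Work

**Finding SOSP.** Randomly signed curvature steps appear in Curtis and Robinson (2017) and Arjevani et al. (2020). Chen et al. (2026) combine them with tree estimators, and theirs is the closest method to Algorithms 1–2.

**DP Minimax and Bilevel Optimization.** Xu et al. (2026) add noise to both the inner and the outer updates. Lowy and Liu (2025) avoid the inner dimension in first-order bilevel rates by keeping the inner solution hidden. We use their idea for the empirical gradient.

**DP SOSP.** Trees go back to private continual counting (Dwork et al., 2010). Arora et al. (2023) and Liu and Talwar (2024) use them for private stationarity. Lowy et al. (2024) obtain faster low-dimensional rates in exponential time. Their population gradient rate is $n^{-1/2}$ for constant $d$ and $\varepsilon$, with curvature tolerance $n^{-1/4}$.

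**Adaptive Data Analysis.** Gribelyuk et al. (2026) answer $k$ scalar queries to accuracy $\alpha$ with $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples. The block hierarchy with increasingly rare corrections, and the use of reference weights, appear in their work. Mistake-driven private updates go back to Hardt and Rothblum (2010), and mutual-information bounds on adaptive bias to Russo and Zou (2016). Our correction routine is an algorithmic form of chaining. Each of its steps resembles the projection mechanism of Nikolov et al. (2013).

## B Proof

### B.1 Proof for the Empirical Loss

**Proof of Lemma 1.** At most $N/2^j+1$ indices $t<N$ have $\gcd(t,\tau)=2^j$. Hence

$$\sum_{t<N}b_t^2\le\ell\eta\big((1+\log_2\tau)N+2\tau\big)=\tilde O(1/\alpha).$$

Regard all increments after termination as zero. Let $k=t-t^-$, so that $k\eta\le1$. The gradient steps between $t^-$ and $t$ have total length at most $k\eta\le b_t$. The curvature steps form a martingale with increments of norm at most $r$. By Lemma 6(a), their sum has norm at most $r\sqrt{2k\ell}=\sqrt2\,b_t$, except with probability $2e^{-\ell}$. A union bound gives (i).

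For (ii), note that $\eta\le c^2\alpha$. For small $c$, a valid gradient step decreases $\Phi$ by at least

$$\tfrac38\eta\alpha-\tfrac12L_\Phi\eta^2\ge\tfrac14\eta\alpha.$$

At a curvature step with $\|\nabla\Phi(x_t)\|\le\alpha$, let $\chi_t=r\vartheta_t\langle\nabla\Phi(x_t),v_t\rangle$. Let $\chi_t=0$ otherwise. A valid curvature step has $\|\nabla\Phi(x_t)\|\le\alpha$, so for small $c$,

$$\Phi(x_{t+1})-\Phi(x_t)\le\chi_t-\tfrac1{16}\eta\gamma+\tfrac16\rho_\Phi r^3\le\chi_t-\tfrac1{32}\eta\gamma.$$

Let $k$ and $k'$ count the curvature and gradient steps made so far. For any $\theta>0$, the process $\exp(\theta\sum\chi_t-k\theta^2\eta\alpha^2/2)$ is a supermartingale. Take $\theta=1/(32\alpha)$. By the maximal inequality, with probability at least $1-e^{-\ell}$, we have $\sum\chi_t\le k\eta\alpha/64+32\alpha\ell$ at all times. While the iterations are valid, it follows that

$$\tfrac14k'\eta\alpha+\tfrac1{64}k\eta\gamma\le\Delta+32\ell.$$

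Thus $k+k'<N$ and $k<N_c$, so the algorithm stops by receiving $\bot$. Validity makes that iterate an $(\alpha,\gamma)$-SOSP. ∎

**Proof of Lemma 2.** On the set $\mathcal A_0=\{A\in\mathrm{Sym}_d:\|A\|\le2L,\ A_{yy}\preceq-\frac\mu2I\}$, the map

$$U(A)=\begin{pmatrix}I\\-A_{yy}^{-1}A_{yx}\end{pmatrix}$$

is bounded by $C$ and is $C$-Lipschitz. The product $AU(A)$ has upper block $\mathcal S(A)$ and lower block zero. Therefore

$$\mathcal S(A)-\mathcal S(A')=U(A')^\top(A-A')U(A).\tag{3}$$

In particular, $\mathcal S$ is $C$-Lipschitz on $\mathcal A_0$.

(i) Strong concavity and Assumption 2 give

$$\mu\|y_P(x)-y_{P'}(x)\|\le\|\nabla_yf_{P'}(w)\|=\|\nabla_yf_{P'}(w)-\nabla_yf_P(w)\|\le e(x).$$

So the gradients and Hessians of $f_P$ and $f_{P'}$, each taken at its own maximizer, differ by at most $Ce(x)$. Now apply (1) and the Lipschitz bounds on $U$ and $\mathcal S$.

(ii) Apply (3) with $A=\nabla^2f_S(w)$ and $A'=\nabla^2f_{S'}(w)$. The middle factor is $(\nabla^2F(w;\xi)-\nabla^2F(w;\xi'))/n$, which is bounded by $2L/n$ and is $2\rho/n$-Lipschitz. The outer factors are bounded and Lipschitz in $w$. This proves both bounds in operator norm, with $C/n$. Each $\Psi(w)$ has rank at most $s$, so passing to Frobenius norm costs at most $\sqrt{2s}$. ∎

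**Proof of Theorem 1.** Let $B=\sum_{t<N}b_t^2$. Each of at most three components receives privacy budget $\zeta/3$. The iterates and abort decisions are functions of earlier releases and independent signs.

*Gradient.* Track $\nabla\Phi_S$ along $x_t$ with the Gaussian mechanism. For neighbors, $e(x)\le C/n$ for all $x$. Integrating the Hessian bound of Lemma 2(i) along a segment shows that a difference query has sensitivity at most $Cb_t/n$. A direct query obeys the same bound, since $b_t\ge1$ when $\tau\mid t$. Noise of scale $C\sqrt{B/\zeta}/n$ therefore meets the budget. By Lemma 6(c) and (2), with probability at least $1-\beta/8$,

$$\max_t\|g_t-\nabla\Phi_S(x_t)\|\le\tilde O\Big(\frac{\sqrt{d_1}}{n\varepsilon\sqrt\alpha}\Big)\le\frac\alpha{32}.\tag{4}$$

We give one curvature test for each branch of (2). With probability at least $1-\beta/4$, all its calls satisfy

$$v_t^\top\nabla^2\Phi_S(x_t)v_t\le-\frac\gamma4\quad\text{if $v_t$ is returned},\qquad\lambda_{\min}(\nabla^2\Phi_S(x_t))\ge-\frac{3\gamma}4\quad\text{if $\bot$ is returned}.\tag{5}$$

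*First branch.* Track $y_S$ along $x_t$, and let $y_t$ be the projection of the estimate onto $\mathcal Y$. The bounds on $y_P$ and $Dy_P$ in Lemma 2(i) give sensitivity $Cb_t/n$. Next track $\mathcal S(\nabla^2f_S(\cdot))$ along $(x_t,y_t)$, and call the estimate $H_t$. By Lemma 2(ii) and the abort rule, its sensitivity is $C\sqrt s\,b_t/n$.

With Gaussian noise calibrated as above, Lemma 6(c) bounds the two tracking errors by

$$\tilde O\Big(\frac{\sqrt{d_2}}{n\varepsilon\sqrt\alpha}\Big)\le r\qquad\text{and}\qquad\tilde O\Big(\frac{\sqrt{sd_1}}{n\varepsilon\sqrt\alpha}\Big)\le\frac\gamma8,$$

the second in operator norm. Hence $\|H_t-\nabla^2\Phi_S(x_t)\|\le\gamma/8+Cr\le\gamma/4$, and the matrix test satisfies (5). On the event of Lemma 1, $\|y_t-y_{t^-}\|\le3\kappa b_t+2r\le7\kappa^2b_t$, so no tracker aborts.

*Second branch.* We use a noisy power iteration, in the spirit of Hardt and Price (2014) and Liu and Talwar (2024). Put

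$$A=\nabla^2\Phi_S(x_t)+\tfrac\gamma2I,\qquad h=\frac1{L_\Phi+1},\qquad\sigma^2=\frac{h\gamma}{8d_1\ell}.$$

From $u_0=0$, iterate $u_{k+1}=(I-hA)u_k+\mathcal N(0,\sigma^2I)$ for $K_0=\lceil C\ell/\gamma\rceil$ steps. Return $u_k/\|u_k\|$ as soon as $\|u_k\|>1$, and return $\bot$ if this never happens.

Each step has sensitivity $C/n$, so one test costs $\tilde O(d_1/(n\gamma)^2)$ in zCDP. By (2), the $N_c=\tilde O(\gamma^{-3})$ tests meet the budget.

Consider the unstopped iteration in an eigenbasis of $A$. A coordinate with eigenvalue $a>0$ is a centered Gaussian of variance at most $\sigma^2/(ha)$. Except with probability $2d_1K_0e^{-\ell}$, every $k\le K_0$ therefore satisfies

$$u_k^\top Au_k\le2d_1\ell\sigma^2/h=\gamma/4.$$

This gives the first part of (5). If $\lambda_{\min}(\nabla^2\Phi_S(x_t))<-3\gamma/4$, some coordinate of $u_{K_0}$ has standard deviation at least $\sigma(1+h\gamma/4)^{K_0-1}\ge e^\ell$. Then $\bot$ has probability at most $e^{-\ell}$. A union bound over the tests gives (5).

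By (4) and (5), all iterations are valid, and Lemma 1 completes the utility proof. Choices (a) and (b) follow by substitution in (2).

Finally, projected gradient ascent computes $y_S(x)$ to accuracy $r/n$ in $\tilde O(1)$ steps. Since $b_t\ge r$, using this approximation changes the sensitivities by a constant factor. It adds $\tilde O(r/n)$ to the errors, which the margins in (4) and (5) absorb. ∎

### B.2 Proof for the Population Loss

We first prove Lemma 3. In that proof all constants are absolute, and we may assume $B\le N$. Put $\mathsf P=2npN/(\beta\zeta)$ and $\ell=C_0\log\mathsf P$. Call a quantity *negligible* if it is at most $(\mathsf P\ell)^{O(1)}e^{-\ell}$, with an exponent independent of $C_0$. For large $C_0$, the negligible quantities below and their square roots are at most $\beta/4$.

**The mechanism.** Let $\zeta_0=\zeta/(20\ell^2)$, $J=\lceil\ell\rceil+1$ and $m=\lfloor n/(J+1)\rfloor$. If $m=0$, answering zero proves the lemma. Otherwise take disjoint blocks $S_0,\dots,S_J$ of size $m$, and write $S_j=(\xi^j_i)_{i\le m}$.

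Let $Q_t^j$ be the mean of $q_t$ on $S_j$. Give $\mathbb R^m$ the norm $\|u\|_m^2=\frac1m\sum_iu_i^2$, and define

$$\mathsf Q_tu=\frac1m\sum_iu_iq_t(\xi_i^0),\qquad(\mathsf Q_t^*X)_i=\langle X,q_t(\xi^0_i)\rangle,\qquad\Gamma_t=\mathsf Q_t\mathsf Q_t^*.$$

Thus $\Gamma_t$ is the empirical mean of $q_t\otimes q_t$ on $S_0$. It is an operator on $\mathrm{Sym}_p$ with $0\preceq\Gamma_t\preceq pI$. Set

$$\sigma=\frac{CJ\sqrt{pB}}{m\sqrt{\zeta_0}},\qquad\sigma'=\frac{Cp\sqrt B}{m\sqrt{\zeta_0}},\qquad\nu=C\sigma\sqrt{p+\ell},\qquad\lambda=C\sigma'\sqrt{p^2+\ell},$$

$$\omega=C\sqrt{\ell(1+\lambda p)},\qquad K=\Big\lceil\log_2\frac{24p\omega^2}\lambda\Big\rceil,\qquad a=C_1\Big(\nu+\omega\sqrt{\ell/m}\Big).$$

Here $C_1$ is large compared with the constants $C$, and $C_0$ is chosen last. Note that $2^K\le(\mathsf P\ell)^{O(1)}$.

**Algorithm 3 (Matrix queries).** Keep vectors $u^1,\dots,u^{J-1}\in[-4,4]^m$, initially zero. On query $q_t$:

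1. Add symmetric Gaussian noise of scale $\sigma'$ to $\Gamma_t+2\lambda I$. Clip the eigenvalues to $[\lambda,p+3\lambda]$ and call the result $\Sigma_t$.
2. Compute $G_t=Q_t^1+\sum_j\mathsf Q_tu^j+\mathcal N(0,\sigma^2I)$.
3. For each level $1\le j<J$, compute $R_t^j=Q_t^{j+1}-Q_t^j-\mathsf Q_tu^j+\mathcal N(0,\sigma^2I)$ and $X_t^j=\mathrm{Correct}(\Sigma_t,R_t^j)$.
4. Answer $\hat q_t=G_t+\sum_j\Sigma_tX_t^j$.
5. Replace each $u^j$ by $u^j+\mathsf Q_t^*X_t^j$, clipped coordinatewise to $[-4,4]$.

**Algorithm 4 ($\mathrm{Correct}(\Sigma,R)$).** Write $|V|^2=\langle V,\Sigma V\rangle$. Start from $X=0$, run at most $m$ of the following rounds, and return $X$.

1. Put $R'=R-\Sigma X$. If $\|R'\|\le2Ka$, emit STOP and return $X$. Otherwise emit GO.
2. Choose $V=\pm vv^\top$ with $\|v\|=1$ and $\langle V,R'\rangle=\|R'\|$. Put $V_0=0$.
3. For $k=1,\dots,K$:
   - Emit $Y_k=\Sigma(V-V_{k-1})+2^{-k}\omega Z_k$, with a fresh $Z_k\sim\mathcal N(0,\Sigma)$.
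   - Let $V_k$ minimize $\frac12|V'-V_{k-1}|^2-\langle V',Y_k\rangle$ over $\|V'\|_*\le1$, to additive accuracy $2^{-k}\omega^2$, using a deterministic solver.
   - Put $\Lambda_k=V_k-V_{k-1}$ and emit the bit $\mathbf 1\{\langle\Lambda_k,R'\rangle\ge a\}$. If it is $1$, add $\theta_k\Lambda_k$ to $X$, where $\theta_k=2^ka/(72\omega^2)$, and end the round *at depth* $k$.

The output $X$ is a function of $\Sigma$ and the emitted messages. The convex quadratic programs need only inverse-polynomial accuracy, so the running time is polynomial.

**Privacy.** Treat all $\Sigma_t$, $G_t$, $R_t^j$ and messages as released. Given the earlier releases, $u_i^j$ depends on the data only through $\xi_i^0$. The Euclidean sensitivities of $\Gamma_t$ and of the noiseless $G_t$ and $R_t^j$ are therefore at most

$$\frac{2p\bar b_t}m,\qquad\frac{8J\sqrt p\,\bar b_t}m,\qquad\frac{8\sqrt p\,\bar b_t}m.$$

Algorithm 4 is post-processing. By composition, the mechanism is $\zeta_0$-zCDP.

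For accuracy we use a smaller transcript. Let $W$ consist of the analyst's coins, all $\Sigma_t$ and $G_t$, and all emitted messages. It omits the matrices $R_t^j$, but it determines every query and answer. Define the conditional mutual information $I_j=I(S_j;W\mid S_0)$.

The next lemma represents the overfitting on $S_j$ by weights on $S_0$.

**Lemma 4.** For each $j\ge1$ there is a random $h^j\in[-2,2]^m$ with $\mathbb E\|h^j\|_m^2\le12I_j/m$ such that, except with negligible probability,

$$\max_t\|Q_t^j-\mathbb E_{\mathcal D}q_t-\mathsf Q_th^j\|\le C\sqrt{\ell/m}.\tag{6}$$

Moreover, $I_j\le m\zeta_0$.

*Proof.* Write $\xi_i=\xi_i^j$, $\xi_i'=\xi_i^0$ and $\mathcal P_i=(\xi_{<i},\xi'_{<i})$. Let $\pi_i$ and $\pi_i'$ be the densities, relative to $\mathcal D$, of $\xi_i$ and $\xi_i'$ given $(W,\mathcal P_i)$.

By Bayes' rule, $\pi_i(z)$ is the likelihood ratio between the laws of $W$ given $(\mathcal P_i,\xi_i=z)$ and given $\mathcal P_i$. These laws are mixtures over coupled neighboring datasets. The same is true for $\pi_i'$. Let $z\sim\mathcal D$ be independent of everything, and let $k=\lceil3\ell\rceil$. Joint convexity of the Rényi integrals and zCDP give

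$$\mathbb E\,\pi_i(z)^k\le e^{k(k-1)\zeta_0}\le e,\qquad\mathbb E\,\pi_i'(z)^{-k}\le e^{k(k+1)\zeta_0}\le e.$$

Let $E_i=\{z:\pi_i(z)\le2,\ \pi_i'(z)\ge1/2\}$. Markov's inequality gives $\Pr[z\notin E_i]\le Ce^{-2\ell}$. By Cauchy–Schwarz,

$$\mathbb E\int_{E_i^c}|\pi_i-1|\,d\mathcal D\le Ce^{-\ell}.\tag{7}$$

Define

$$h_i^j=\frac{\pi_i(\xi_i')-1}{\pi_i'(\xi_i')}\,\mathbf 1\{\xi_i'\in E_i\}\in[-2,2].$$

Fix $t$, taking $q_t=0$ if it is never submitted. The matrix $q_t(\xi_i)-\mathbb E_{\mathcal D}q_t-h_i^jq_t(\xi_i')$ has norm at most $4$ and is determined by $(W,\mathcal P_{i+1})$. Its mean given $(W,\mathcal P_i)$ is

$$\int(\pi_i-1)q_t\,d\mathcal D-\int_{E_i}(\pi_i-1)q_t\,d\mathcal D=\int_{E_i^c}(\pi_i-1)q_t\,d\mathcal D.$$

By (7), all these means have norm at most $1/m$, except with negligible probability. Apply Lemma 6(b) to the centered matrices and take a union bound over $t$. This proves (6).

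For the second moment, use $(\pi-1)^2\le6(\sqrt\pi-1)^2$ on $[0,2]$ and the Hellinger lower bound on KL divergence:

$$\mathbb E[(h_i^j)^2\mid W,\mathcal P_i]=\int_{E_i}\frac{(\pi_i-1)^2}{\pi_i'}\,d\mathcal D\le12\int(\sqrt{\pi_i}-1)^2d\mathcal D\le12\int\pi_i\log\pi_i\,d\mathcal D.$$

The last integral has expectation $I(\xi_i;W\mid\mathcal P_i)$. Since the records are independent, this is at most $I(\xi_i;W\mid\xi_{<i},S_0)$. These terms sum to $I_j$ by the chain rule. Each is at most $\zeta_0$, by zCDP and convexity of KL divergence. ∎

Let $\mathcal E$ be the event on which all of the following hold:

- inequality (6) holds for every $j$;
- every noise term in steps 2–3 of Algorithm 3 has operator norm at most $\nu$;
- $\Gamma_t+\lambda I\preceq\Sigma_t\preceq\Gamma_t+3\lambda I$ for every $t$;
- every $Z_k$ has operator norm at most $\omega$.

The first three conditions fail with negligible probability, by Lemma 4 and Lemma 6(c). For the fourth, a Gaussian with covariance $\Gamma_t+3\lambda I$ can be written as $m^{-1/2}\sum_ig_iq_t(\xi_i^0)+\sqrt{3\lambda}\,Z$, with standard Gaussian $g_i\in\mathbb R$ and $Z\in\mathrm{Sym}_p$. Lemma 6(b,c) bounds its norm by $\omega$, and Lemma 6(d) transfers the bound to covariance $\Sigma_t$. Hence $\Pr[\mathcal E^c]$ is negligible.

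**Lemma 5.** Fix a level $j$ and put $u^*=h^{j+1}-h^j\in[-4,4]^m$. On $\mathcal E$, every call at this level ends with STOP, and every GO round ends with an update. The depths of these rounds, over all queries, satisfy

$$\sum2^k\le144\,\omega^2a^{-2}\|u^*\|_m^2.\tag{8}$$

*Proof.* Consider one round. Up to an additive constant, the objective defining $V_k$ equals $\frac12|V'-V|^2-2^{-k}\omega\langle V',Z_k\rangle$. Compare $V_k$ with the feasible point $V$. Since $\|V_k-V\|_*\le2$ and $\|Z_k\|\le\omega$,

$$|V_k-V|^2\le6\cdot2^{-k}\omega^2.\tag{9}$$

This also holds for $k=0$, because $|V|^2\le1+3\lambda\le\omega^2$. It follows that $|\Lambda_k|^2\le36\cdot2^{-k}\omega^2$. Also $\|\Lambda_k\|_*\le2$.

If the round reaches depth $K$, then $\|V_K-V\|_*^2\le(p/\lambda)|V_K-V|^2\le1/4$. In that case

$$\sum_{k\le K}\langle\Lambda_k,R'\rangle=\langle V_K,R'\rangle\ge\tfrac12\|R'\|>Ka,$$

so some bit equals $1$.

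Let $u$ be the weight vector before query $t$, and put $T=\mathsf Q_t(u^*-u)$. By (6) and the choice of $a$,

$$\|R_t^j-T\|\le\nu+2C\sqrt{\ell/m}\le a/4.$$

An accepted $\Lambda_k$ therefore satisfies $\langle\Lambda_k,T-\Sigma_tX\rangle\ge a/2$. Its update increases the potential $\psi(X)=2\langle X,T\rangle-|X|^2$ by

$$2\theta_k\langle\Lambda_k,T-\Sigma_tX\rangle-\theta_k^2|\Lambda_k|^2\ge\theta_ka-\tfrac12\theta_ka=\frac{2^ka^2}{144\,\omega^2}.$$

Since $\Gamma_t\preceq\Sigma_t$,

$$\|u^*-u\|_m^2-\|u^*-u-\mathsf Q_t^*X\|_m^2=2\langle X,T\rangle-\langle X,\Gamma_tX\rangle\ge\psi(X).$$

Clipping does not increase the distance to $u^*$. Telescoping over the queries proves (8). For large $C_1$, the right side of (8) is less than $m$, so no call uses all $m$ rounds. ∎

**Proof of Lemma 3.** It remains to show that $W$ is nearly independent of $S_J$.

*The cost of the messages.* Define a reference law for the messages of Algorithm 4 that depends only on $\Sigma$. Under it, GO has probability $e^{-\ell}$, $Y_k\sim\mathcal N(0,4^{-k}\omega^2\Sigma)$, and the bits are uniform. The *cost* of a message is the KL divergence of its actual law from its reference law. Here the actual law is conditioned on $\Sigma$, $R$ and the earlier messages.

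STOP costs at most $2e^{-\ell}$, GO costs $\ell$, and a bit costs $\log2$. The message $Y_k$ costs

$$\frac{4^k|V-V_{k-1}|^2}{2\omega^2},$$

which is at most $6\cdot2^k$ on $\mathcal E$, by (9). On $\mathcal E$, a round of depth $k$ thus costs at most $C\ell2^k$. Off $\mathcal E$, the total cost is at most $(\mathsf P\ell)^{O(1)}$, because the number of rounds is capped and $\Sigma_t$ is clipped.

Let $\mathcal K_j$ be the expected total cost at level $j$. By (8) and Lemma 4, for some negligible $\iota$,

$$\mathcal K_j\le\frac{C\ell\omega^2}{ma^2}(I_j+I_{j+1})+\iota\le\frac{I_j+I_{j+1}}{20}+\iota\qquad(1\le j<J).\tag{10}$$

*The information in each block.* Put $\mathcal K_J=0$. We claim that

$$I_j\le\mathcal K_{j-1}+\mathcal K_j\qquad(2\le j\le J).\tag{11}$$

The weights are functions of $S_0$ and the earlier part of $W$. Given the data and that earlier part, the only components of $W$ whose laws involve $S_j$ are the message strings at levels $j-1$ and $j$. Replace these by strings drawn from the reference law. The resulting law $\mathbb Q$ of $W$ depends only on the other blocks $S_{-j}$. Independence of the blocks and the variational bound on mutual information give

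$$I_j\le I(S_j;W\mid S_{-j})\le\mathbb E\,\mathrm{KL}(\mathbb P_{W\mid S}\,\|\,\mathbb Q).$$

Expand the right side by the chain rule. Only the replaced strings contribute. By convexity, conditioning such a string on its own matrix $R$ can only increase the expected divergence. A second use of the chain rule turns that divergence into the expected sum of its message costs. This proves (11).

*Geometric decay.* Put $\mathcal K_0=n$, so that (11) also holds for $j=1$, by Lemma 4. Let $\bar{\mathcal K}_j=\max_{i\ge j}\mathcal K_i$. Then (10) and (11) give

$$\bar{\mathcal K}_j\le\tfrac15\bar{\mathcal K}_{j-1}+\iota\qquad(1\le j<J).$$

Since $\bar{\mathcal K}_0\le(\mathsf P\ell)^{O(1)}$ and $J-1\ge\ell$, the quantity $I(S_J;W)\le I_J\le\mathcal K_{J-1}$ is negligible.

If $S_J$ and $W$ were independent, Lemma 6(b) would give

$$\max_t\|Q_t^J-\mathbb E_{\mathcal D}q_t\|\le C\sqrt{\ell/m},$$

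except with negligible probability. By Pinsker's inequality, the actual failure probability is larger by at most $\sqrt{I_J}$.

*The answers.* By telescoping, $G_t+\sum_jR_t^j$ equals $Q_t^J$ plus $J$ noise terms. On $\mathcal E$ every call ends with STOP, so $\|\Sigma_tX_t^j-R_t^j\|\le2Ka$. With probability at least $1-\beta$, every $t$ therefore satisfies

$$\|\hat q_t-\mathbb E_{\mathcal D}q_t\|\le J\nu+2JKa+C\sqrt{\ell/m}=\tilde O\Big(\nu+\sqrt{\frac{1+\lambda p}n}\Big).$$

Substituting $\nu$ and $\lambda$ gives the stated bound. ∎

**Proof of Theorem 2.** We return to the parameters of Section 4. Define

$$\mathcal J(w;\xi)=\begin{pmatrix}\nabla^2F(w;\xi)&\nabla F(w;\xi)\\\nabla F(w;\xi)^\top&0\end{pmatrix}\in\mathrm{Sym}_{d+1}.$$

This matrix has norm at most $L+M$ and is $(\rho+L)$-Lipschitz in $w$.

(a) Take $\gamma=\alpha$. Track $\mathbb E_{\mathcal D}\mathcal J$ along $w_t=(x_t,y_t)$ with Algorithm 2. Obtain each estimate from Lemma 3, with failure probability $\beta/4$, after dividing the query by $2(L+M)$. Let $(g_t,g_t^y)$ and $\hat A_t$ be the tracked gradient and Hessian blocks. Abort if $\hat A_t\notin\mathcal A_0$. Otherwise use the matrix test with $H_t=\mathcal S(\hat A_t)$, and update

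$$y_{t+1}=\Pi_{\mathcal Y}(y_t+g_t^y/L).$$

To obtain $y_0$, start from a public point of $\mathcal Y$ and make $\lceil\kappa\log(1+M/(\mu r))\rceil$ such updates at $x_0$, using direct queries.

The data are accessed only through Lemma 3. The abort rule bounds tracking query $t$ by $\min\{1,Cb_t\}$, so the procedure is $\zeta$-zCDP. By Lemma 1, we may take $B=\tilde O(1/\alpha)$, including the initial queries. Hence every tracked or initial estimate has error at most $\mu r$, provided that

$$n\ge\tilde\Omega\Big(\frac1{\alpha^2}+\frac d{\varepsilon\alpha^{3/2}}+\frac{d^{3/2}}{\varepsilon^{1/2}\alpha^{5/4}}\Big).\tag{12}$$

Work on this event and on the event of Lemma 1. Let $e_t=\|y_t-y_{\mathcal D}(x_t)\|$. Exact projected ascent with step $1/L$ contracts by the factor $1-1/\kappa$. Every point of $\mathcal Y$ is within $M/\mu$ of the maximizer, so the initialization gives $e_0\le2r$. Since $\|x_{t+1}-x_t\|\le r$,

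$$e_{t+1}\le(1-1/\kappa)e_t+r/\kappa+\kappa r.$$

By induction, $e_t\le2\kappa^2r$ at every iteration reached. It follows that

$$\|y_t-y_{t^-}\|\le3\kappa b_t+4\kappa^2r\le7\kappa^2b_t.$$

Also $\hat A_t\in\mathcal A_0$, because $r\le1/2$. So no estimator aborts.

By (1) and (3), $g_t$ and $H_t$ are within $Cr=Cc\alpha$ of $\nabla\Phi_{\mathcal D}(x_t)$ and $\nabla^2\Phi_{\mathcal D}(x_t)$. For small $c$, every iteration is valid, and Lemma 1 applies. Solving (12) for $\alpha$ gives the stated rate. If that rate exceeds $1$, the point $x_0$ already attains it up to a constant.

(b) Run the implementation from Theorem 1. All iterates lie in the ball of radius $N$ about $x_0$. Consider the function $e$ of Lemma 2(i) with $P=\mathcal D$ and $P'=S$. It is $C$-Lipschitz.

Take a $1/n$-net of the ball with at most $(3Nn)^{d_1}$ points. Apply Lemma 6(b) to $\mathcal J((x,y_{\mathcal D}(x));\xi_i)$ at each net point. With probability at least $1-\beta/4$, this gives $e\le\tilde O(\sqrt{d_1/n})$ on the whole ball.

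By Lemma 2(i) and the condition on $n$, the gradients and Hessians of $\Phi_S$ and $\Phi_{\mathcal D}$ differ there by at most $\alpha/16$. Then (4) and (5) make every iteration valid for $\Phi_{\mathcal D}$. Apply Lemma 1 with this target. ∎

**Proof of Proposition 1.** Let $\phi(x_1,x_2)=\cos x_1+\cos x_2+\cos(x_1+x_2)$. Its Hessian vanishes only if all three cosines vanish, which is impossible. By periodicity, $\|\nabla^2\phi\|\ge c_1>0$ everywhere. For $x\in\mathbb R^3$, $y\in[-1,1]$ and $\xi\in\{\pm1\}$, let

$$F(x,y;\xi)=\xi\phi(x_1,x_2)+\sqrt{1+x_3^2}-\xi x_3-\tfrac12y^2.$$

Assumptions 1–3 hold with $x_0=0$. Let $\mathcal D_\pm$ have mean $\pm\theta$, where $\theta=1/(4\sqrt n)$. Their KL divergence is at most $3\theta^2$. By Pinsker's inequality, the laws of the two samples are within total variation distance $1/3$.

The two Hessians contain the principal blocks $\pm\theta\nabla^2\phi$. At every $x$, one of them therefore has an eigenvalue at most $-c_1\theta$. The third gradient coordinates differ by $2\theta$, so at every $x$ one of the two gradients has norm at least $\theta$.

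For either criterion, the sets of successful outputs for $\mathcal D_+$ and $\mathcal D_-$ are disjoint. The two success probabilities thus sum to at most $4/3$, and one of them is at most $2/3$. ∎

## C Auxiliary Lemmas

**Lemma 6.** The following standard bounds hold for all $t,\ell>0$.

(a) (Pinelis, 1994.) If $X_1,\dots,X_k$ are martingale differences in a Euclidean space with $\|X_i\|\le b$, then

$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le2e^{-t^2/(2kb^2)}.$$

(b) (Tropp, 2012.) If $X_1,\dots,X_k\in\mathrm{Sym}_p$ are martingale differences with $\|X_i\|\le b$, then

$$\Pr\Big[\Big\|\sum_iX_i\Big\|\ge t\Big]\le2p\,e^{-t^2/(8kb^2)}.$$

The same bound holds for $X_i=g_iA_i$, where the $g_i$ are independent standard Gaussians and the $A_i$ are fixed with $\|A_i\|\le b$.

(c) With probability at least $1-e^{-\ell}$, a standard Gaussian in $\mathbb R^p$ has norm at most $C\sqrt{p+\ell}$. The same holds for the operator norm of a standard Gaussian in $\mathrm{Sym}_p$.

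(d) (Anderson, 1955.) If $Z$ and $Z'$ are centered Gaussians with covariances $\Sigma\preceq\Sigma'$, then $\Pr[\|Z\|>t]\le\Pr[\|Z'\|>t]$ for every norm.
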